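# Trouble Is Missed Only Once: A Short Proof of the Suboptimality Bound for Learned Reversibility

Claude

*Autonomous unpublished manuscript*

## Abstract

An autonomous agent must avoid states it cannot leave, and it often has only a learned classifier to identify them. Xie, Tajwar, Sharma and Finn bounded the value lost by planning with such a classifier. Their proof propagates the classifier's error through a Bellman recursion. We give a proof whose only error estimate is an inequality for a product of numbers in $[0,1]$, applied along each trajectory. For nonnegative penalties, the argument also improves the constant in the bound from $2$ to $1$, which a three-state example shows to be optimal.

## 1 Introduction

Some mistakes of a reinforcement learning (RL) agent cannot be undone without outside help. The PAINT framework of Xie et al. [10] discourages them by assigning a low value to irreversible states, which it identifies with a learned classifier. Its main guarantee [10, Theorem 5.1] says that a classifier with uniform error $\delta$ costs at most

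$$\frac{2\delta\,(R_{\max}-R_{\min}+\epsilon)}{(1-\gamma)^2} \tag{1}$$

in $Q$-value. Here rewards lie in $[R_{\min},R_{\max}]$, $\epsilon$ is the penalty, and $\gamma$ is the discount factor.

The usual way to prove such a result is to follow the discrepancy between two models from each time-step to the next. That work is unnecessary here, because the classifier leaves a policy's trajectories unchanged and only reweights their rewards. The weight is a product of predictions, and the true labels are binary, so there are just two cases. Either every prediction so far is at least $1-\delta$, or one of them is at most $\delta$.

We obtain the theorem by summing the resulting inequality over time. The proof uses no lemma of [10] and no outside perturbation bound. It also separates the two kinds of classifier error: doubt about reversible states accumulates with every step, while overlooking an irreversible state contributes a single $\delta$.

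## 2 Related Work

We know of no later proof of this particular theorem. We therefore compare with the original proof and with the general tools that can replace it.

**Reversibility-aware RL.** The setting and the bound (1) are due to Xie et al. [10], who adapt the reward penalty of Thomas et al. [7]. They introduce an empirical evaluation operator for each policy and prove that it contracts. They then bound the distance between its fixed point and the true value by a recursion, and apply this bound to two policies. We retain the final comparison of two policies and replace what precedes it.

**Simulation lemmas and Bellman residuals.** Bounds of this type go back to the simulation lemma of Kearns and Singh [3]. The shortest alternative to [10] that we know bounds the range of the learned value function, deduces a bound on its true Bellman residual, and applies the greedy-policy argument of Williams and Baird [9]. Closest to our approach is the tight simulation lemma of Lobel and Parr [4], who also compare returns term by term and exploit nonnegative rewards. They need an induction on the overlap between two state distributions. Our comparison takes place on a single trajectory.

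**Survival-weighted returns.** Reading a continuation probability as a variable discount is well established [8]. Chane-Sane et al. [2] and Milosevic et al. [5] weight rewards by products of such probabilities in constrained RL, and Ainsworth et al. [1] bound the loss caused by early termination. We borrow this product representation and derive it by the standard verification argument of dynamic programming [6]. Our contribution is to combine it with the binary labels to obtain the short proof and the optimal constant.

## 3 Planning with Irreversible States

Consider a Markov decision process with states $\mathcal S$, actions $\mathcal A$, dynamics $\mathcal P$, rewards $r(s,a)\in[R_{\min},R_{\max}]$ and discount $\gamma\in[0,1)$. The label $\mathcal R(s)$ is $1$ if $s$ is reversible and $0$ otherwise. We take a penalty $\epsilon\ge0$, and treat negative values in Section 5.2. Write

$$c=\frac{R_{\min}-\epsilon}{1-\gamma},\qquad D=R_{\max}-R_{\min}+\epsilon .$$

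Let $\mathbb E_\pi$ denote expectation over trajectories that start at $(s_0,a_0)=(s,a)$ and then follow $\pi$. Let $I_n=\mathcal R(s_1)\cdots\mathcal R(s_n)$. The agent earns $r$ until it enters an irreversible state, and $R_{\min}-\epsilon$ from that transition onward:

$$Q^\pi(s,a)=\mathbb E_\pi\sum_{t\ge0}\gamma^t\Big[I_{t+1}\,r(s_t,a_t)+(1-I_{t+1})(R_{\min}-\epsilon)\Big]. \tag{2}$$

This is the surrogate return of [10], since irreversibility is permanent and so $I_{t+1}=\mathcal R(s_{t+1})$. Splitting off the first transition shows that it is also the fixed point of their true-label Bellman backup. Let $\pi^*$ be an optimal policy for (2), and let $Q^*=Q^{\pi^*}$.

## 4 Preliminaries

PAINT replaces $\mathcal R$ by an estimate $\hat{\mathcal R}:\mathcal S\to[0,1]$. Value iteration then returns the bounded solution of

$$\hat Q(s,a)=\mathbb E_{s'\sim\mathcal P(\cdot\mid s,a)}\Big[\hat{\mathcal R}(s')\big(r(s,a)+\gamma\max_{a'}\hat Q(s',a')\big)+\big(1-\hat{\mathcal R}(s')\big)c\Big] \tag{3}$$

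and a policy $\hat\pi$ that is greedy for $\hat Q$, with ties broken arbitrarily. These are the objects called $\hat Q^*$ and $\hat\pi^*$ in [10]. On general spaces we make the usual conventions, implicit there, that functions and policies are measurable and the maximum is attained. The proof applies to any bounded solution of (3), however it was computed.

## 5 Bounding Suboptimality Along Trajectories

Section 5.1 states the bound and the inequality behind it. Section 5.2 determines the best constant and covers negative penalties.

### 5.1 Comparing Predictions with Labels

When rewards are measured from the penalty level $R_{\min}-\epsilon$, the true return gives the $n$-th reward the weight $I_n$. Equation (3) instead gives it the weight $w_n=\hat{\mathcal R}(s_1)\cdots\hat{\mathcal R}(s_n)$. If the classifier has error at most $\delta$, then every trajectory satisfies

$$I_n-n\delta\;\le\; w_n\;\le\; I_n+\delta .$$

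Summing over time gives the following theorem.

**Theorem 5.1.** *Suppose $\|\mathcal R-\hat{\mathcal R}\|_\infty\le\delta$. Then for all $(s,a)$,*

$$Q^*(s,a)-\frac{\delta D}{(1-\gamma)^2}\;\le\;\hat Q(s,a)\;\le\;Q^{\hat\pi}(s,a)+\frac{\delta D}{1-\gamma}. \tag{4}$$

*In particular, $Q^{\hat\pi}(s,a)\ge Q^*(s,a)-2\delta D/(1-\gamma)^2$.*

The last assertion is the theorem of Xie et al., and Appendix A.1.1 contains its entire proof. The proof needs no empirical evaluation operators, no estimate of the size of $\hat Q$, no recursion for a value error, and no comparison of state distributions.

### 5.2 Sharpness and Negative Penalties

The values $Q^*(s,a)$ and $Q^{\hat\pi}(s,a)$ share their first action. Combining this fact with (4) removes the factor of two.

**Corollary 5.2.** *Under the assumptions of Theorem 5.1,*

$$Q^*(s,a)-Q^{\hat\pi}(s,a)\le\gamma(2-\gamma)\frac{\delta D}{(1-\gamma)^2}\le\frac{\delta D}{(1-\gamma)^2}.$$

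*The last expression cannot be multiplied by any absolute constant smaller than $1$ and remain a valid bound.*

The analysis in [10] places the penalty level below every reward, but some of its experiments use $\epsilon=-0.1$. Our argument covers this case too.

**Corollary 5.3.** *Let $\epsilon$ be any real number, let $K=\max(|\epsilon|,|D|)$, and suppose $\|\mathcal R-\hat{\mathcal R}\|_\infty\le\delta$. Then $Q^*-Q^{\hat\pi}\le 2\delta K/(1-\gamma)^2$. This equals (1) whenever $\epsilon\ge-(R_{\max}-R_{\min})/2$.*

Both corollaries are proved in Appendix A.1.2.

## 6 Discussion

We derived the guarantee for planning with a learned reversibility classifier from one inequality between a product of predictions and a product of labels. The proof shows that only underestimating reversible states can produce the quadratic dependence on the horizon.

The result shares two limitations with the original. It assumes uniform accuracy, which training on visited states does not ensure, and it concerns an exact solution of (3). However, the proof evaluates the classifier's error only along trajectories of $\pi^*$ and $\hat\pi$. It may therefore be a useful starting point for guarantees based on on-policy error.

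## A Appendix

### A.1 Proofs

#### A.1.1 The Suboptimality Bound

*Proof of Theorem 5.1.* We may assume $\delta\le1$. Put $u_t=r(s_t,a_t)-R_{\min}+\epsilon\in[0,D]$ and $w_n=\prod_{k=1}^n\hat{\mathcal R}(s_k)$, with $w_0=1$. Definition (2) reads

$$Q^\pi(s,a)-c=\mathbb E_\pi\sum_{t\ge0}\gamma^tu_t\,I_{t+1}. \tag{5}$$

Subtracting $c$ from (3) shows that $U=\hat Q-c$ satisfies, for every policy $\pi$,

$$U(s_t,a_t)\ge\mathbb E_\pi\Big[\hat{\mathcal R}(s_{t+1})\big(u_t+\gamma U(s_{t+1},a_{t+1})\big)\;\Big|\;s_0,a_0,\dots,s_t,a_t\Big],$$

with equality for the greedy policy $\hat\pi$. Multiply by $\gamma^tw_t\ge0$, take expectations, and sum over $t$. The terms $\mathbb E_\pi[\gamma^tw_tU(s_t,a_t)]$ telescope, and they tend to zero because $U$ is bounded. Hence

$$\hat Q(s,a)-c\ge\mathbb E_\pi\sum_{t\ge0}\gamma^tu_t\,w_{t+1},\qquad\text{with equality for }\pi=\hat\pi. \tag{6}$$

If $I_n=1$, every factor of $w_n$ is at least $1-\delta$, so $1\ge w_n\ge(1-\delta)^n\ge1-n\delta$. If $I_n=0$, some factor is at most $\delta$, so $0\le w_n\le\delta$. In both cases,

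$$I_n-n\delta\le w_n\le I_n+\delta. \tag{7}$$

Insert the lower bound into (6) with $\pi=\pi^*$, and the upper bound with $\pi=\hat\pi$. By (5) and $0\le u_t\le D$,

$$Q^*(s,a)-\delta D\sum_{t\ge0}(t+1)\gamma^t\;\le\;\hat Q(s,a)\;\le\;Q^{\hat\pi}(s,a)+\delta D\sum_{t\ge0}\gamma^t .$$

This is (4). The last assertion follows from $(1-\gamma)^{-1}\le(1-\gamma)^{-2}$. ∎

#### A.1.2 On the Constant and the Penalty

*Proof of Corollary 5.2.* Let $V^\pi(s')=\mathbb E_{a'\sim\pi(\cdot\mid s')}Q^\pi(s',a')$. Average the left inequality of (4) over the actions of $\pi^*$, and the right inequality over those of $\hat\pi$. This gives

$$V^{\pi^*}(s')-\frac{\delta D}{(1-\gamma)^2}\le\max_{a'}\hat Q(s',a')\le V^{\hat\pi}(s')+\frac{\delta D}{1-\gamma}.$$

Splitting off the first transition in (2), we obtain

$$Q^*(s,a)-Q^{\hat\pi}(s,a)=\gamma\,\mathbb E_{s'}\Big[\mathcal R(s')\big(V^{\pi^*}(s')-V^{\hat\pi}(s')\big)\Big]\le\gamma(2-\gamma)\frac{\delta D}{(1-\gamma)^2},$$

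and $\gamma(2-\gamma)=1-(1-\gamma)^2\le1$.

For sharpness, take $D>0$ and $\gamma,\delta\in(0,1)$. Put $H=D/(1-\gamma)$ and choose $0<p<\delta/(1-\gamma+\gamma\delta)$. There are two reversible states, the initial state $x$ and a state $y$, and one absorbing irreversible state $z$. Every reward is $R_{\max}$. There are two actions:

- *Stay* leaves the state unchanged.
- *Move* takes $y$ to $x$. From $x$ it leads to $y$ with probability $1-p$ and to $z$ with probability $p$.

Let $\hat{\mathcal R}(x)=1-\delta$, $\hat{\mathcal R}(y)=1$ and $\hat{\mathcal R}(z)=0$. Our choice of $p$ gives $1-p>(1-\delta)(1-\gamma p)$. Substitution then shows that (3) is solved by the following values of $\hat Q-c$:

| State | *stay* | *move* |
|---|---|---|
| $x$ | $(1-\delta)(1-\gamma p)H$ | $(1-p)H$ |
| $y$ | $H$ | $(1-\delta)(1-\gamma p)H$ |
| $z$ | $0$ | $0$ |

Thus $\hat\pi$ moves at $x$ and stays at $y$, so $Q^{\hat\pi}(x,\textit{stay})-c=D+\gamma(1-p)H=(1-\gamma p)H$. Staying forever is optimal and gives $Q^*(x,\textit{stay})-c=H$. The loss is therefore $\gamma pH$.

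As $p$ increases to its upper limit, the ratio of this loss to $\delta D/(1-\gamma)^2$ tends to $\gamma(1-\gamma)/(1-\gamma+\gamma\delta)$. Letting $\delta\to0$ and then $\gamma\to1$ brings the ratio to $1$. ∎

*Proof of Corollary 5.3.* Statements (5)–(7) do not use the sign of $u_t$. We have $u_t\in[\epsilon,D]$, so $|u_t|\le K$, and (7) gives $|w_n-I_n|\le n\delta$. For each policy, the right sides of (5) and (6) therefore differ by at most $\delta K/(1-\gamma)^2$. Taking $\pi=\pi^*$ and $\pi=\hat\pi$ yields

$$Q^*(s,a)-\frac{\delta K}{(1-\gamma)^2}\le\hat Q(s,a)\le Q^{\hat\pi}(s,a)+\frac{\delta K}{(1-\gamma)^2}.$$

Finally, $\epsilon\ge-(R_{\max}-R_{\min})/2$ implies $D\ge|\epsilon|$, so $K=D$. ∎
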